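# Local Resolution: Optimal Multi-Draft Speculative Sampling from a Few Prefix Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-draft speculative sampling, a verifier turns $n$ i.i.d. draft tokens into one sample of the target distribution, and tries to keep one of the drafts. For $n=1$, the optimal decision depends only on the likelihood ratio of the drafted token. For $n\ge2$, the global resolution algorithm of Thomas and Pal (2025) evaluates every prefix of the vocabulary, sorted by likelihood ratio, and then fits up to $V$ parameters, where $V$ is the vocabulary size. We ask how many of these prefix sums an optimal verifier needs. We give an exactly lossless, exactly optimal verifier that uses $O(n)$ of them in expectation, for every $V$. It needs more than $nk$ to reach its decision with probability $O(k^{-2})$, and we prove that this exponent is the best possible for every $n\ge2$. In contrast, computing the optimal acceptance rate takes $\Omega(V)$ prefix sums. For fixed $n$, sampling from the optimal transport takes $O(V)$ expected arithmetic operations, while computing its value takes $\Omega(V\log V)$.

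## 1 Introduction

Autoregressive decoding spends one call to a large model on each token. Speculative sampling saves calls by letting a small model propose tokens, which are accepted or replaced so that the output keeps the target law (Leviathan et al., 2023; Chen et al., 2023). With a single draft, the best rule is local: it accepts the draft $i\sim q$ with probability $\min\{1,p(i)/q(i)\}$.

With $n\ge2$ drafts, the best rule solves the **optimal transport linear program (OTLP)** of Sun et al. (2023). For i.i.d. drafts, Hu et al. (2025) found its value by sorting the tokens by likelihood ratio and minimizing a function $\psi$ over prefixes. Thomas and Pal (2025) then approximated the transport itself by **global resolution**. Their algorithm finds the minimizing prefix, obtains residuals from cumulative minima of $\psi$, and solves a convex problem with up to one variable per token.

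A decoding step uses only one sample from one slice of this transport. Thomas and Pal note that, for some draft tuples, one of their two subsystems can be skipped. This suggests a question: *how many prefixes must be evaluated to verify one tuple optimally?* It seems that all of them could matter, since the rejection probability must equal $-\min\psi$ exactly, and the minimum can be hidden at any prefix.

**Our main result is that a constant number of prefix evaluations per draft suffices on average, with no approximation and no dependence on the vocabulary.** Our contributions are:

- We give a verifier, **local resolution**, whose output has law $p$ and whose acceptance rate is optimal. It makes $O(n)$ prefix queries in expectation, and the number $Q$ made before its decision satisfies $\Pr[Q>nk]=O(k^{-2})$ (Theorem 5.1).
- We prove a matching lower bound on the tail, which also covers approximate verifiers. For fixed $n\ge2$, the acceptance lost under a hard budget of $k$ queries is $\Theta(k^{-2})$ in the worst case (Theorem 6.1).
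- We show that sampling from the optimal transport is asymptotically cheaper than computing its value, in both queries and arithmetic operations (Corollary 5.5 and Theorem 6.2).

## 2 Related Work

**Multi-draft verification.** K-SEQ (Sun et al., 2023) and recursive rejection sampling (Miao et al., 2024) are lossless and use few global quantities, but they are not optimal. QuotaAccept (Chen et al., 2026) is optimal among verifiers that decide on each draft before seeing the next, and it can fall strictly below the OTLP value. Khisti et al. (2025) decompose the optimum into selection followed by single-draft verification. Global resolution approximates the optimum and the target law to a chosen tolerance.

**Score rules.** Selecting one of $n$ i.i.d. samples with prescribed marginals is the symmetric reduced-form problem of auction theory (Border, 1991; Hart and Reny, 2015). It can be solved by giving each sample an independent random score (Alaei et al., 2013; Dughmi et al., 2019). Exact verifiers that process the whole sorted vocabulary can be assembled from these results, so we do not claim exactness alone as new. When perfect acceptance is possible, our scores are an instance of the martingale couplings of Jourdain and Margheriti (2020). Our contribution is to show that one such rule, extended to allow rejection, can be evaluated from very few queries.

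**Techniques.** Exact sampling by refining bounds until a random decision is settled is classical (Devroye, 1986), as is the $k^{-2}$ rate for approximating a convex function from $k$ evaluations (Rote, 1992). Our lower bound uses the standard view of a randomized decision tree as a nonnegative combination of conjunctions (see Göös et al., 2016).

## 3 Background on Multi-Draft Speculative Sampling

Throughout, $p$ and $q$ are distributions on a vocabulary $\mathcal V$ of size $V$, and $\omega_1,\dots,\omega_n$ are i.i.d. from $q$, with $n\ge2$. Constants hidden in $O(\cdot)$ are absolute unless $n$ is said to be fixed.

### 3.1 The Relaxed OTLP

A **verifier** either accepts one of the drafts or rejects. Let $a_i$ be the probability that it accepts token $i$. It is **lossless** if $a_i\le p(i)$ for all $i$, because a correction token drawn proportionally to $p-a$ after a rejection then gives output law $p$. Lossless verifiers are the feasible points of the relaxed OTLP. Their best acceptance rate is (Hu et al., 2025)

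$$\alpha^*=1-\delta,\qquad \delta=\max_{H\subseteq\mathcal V}\big(q(H)^n-p(H)\big). \tag{1}$$

Group the tokens with $q(i)>0$ into classes of equal ratio $p(i)/q(i)$. Lay the classes along $[0,1]$ in increasing order of ratio, giving each an interval whose length is its $q$-mass. Let $r(x)$ be the ratio at position $x$, and put

$$P(x)=\int_0^x r,\qquad \psi(x)=P(x)-x^n,\qquad w(x)=nx^{n-1},\qquad s(x)=r(x)-w(x).$$

The function $P$ is convex and piecewise linear, and $\psi'=s$ away from the class endpoints. Every set $H$ satisfies $p(H)\ge P(q(H))$, with equality for prefixes. Since $\psi$ is concave on each class interval, it follows that

$$\delta=-\min_{[0,1]}\psi. \tag{2}$$

### 3.2 Prefix Queries

The verifier sees $p(\omega_j)$ and $q(\omega_j)$ for each draft. It learns about the other tokens through **prefix queries** of two kinds.

- A *threshold query* at $\tau$ returns the $p$-masses and $q$-masses of $\{i:p(i)/q(i)<\tau\}$ and $\{i:p(i)/q(i)\le\tau\}$. Tokens with $q(i)=0$ have ratio $\infty$.
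- A *position query* at $x$ returns $P(x)$.

Each takes $O(V)$ operations without sorting, by a masked sum or by weighted selection.

## 4 Optimal Transport by Level Matching

Give each draft a **position** $u$, uniform on the interval of its class. This costs one threshold query, and it makes the positions i.i.d. uniform on $[0,1]$. The largest position has density $w$, whereas the target requires density $r$. We repair the difference $s=\psi'$ by pairing points at the same level of $\psi$.

Call $u$ **regular** if $\psi(u)$ differs from the value of $\psi$ at every class endpoint and at every zero of $s$. All but finitely many points are regular, and we ignore the others. The **uphill direction** from $u$ is rightward if $s(u)>0$ and leftward if $s(u)<0$. The **partner** $v(u)$ is the nearest point in that direction with $\psi(v(u))=\psi(u)$, if there is one.

Each draft also receives an independent uniform $\xi\in(0,1)$. Its **score** is

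$$Z=\begin{cases}v(u)&\text{if $u$ has a partner and }\ \xi\le \dfrac{s(u)}{w(v(u))-w(u)},\\[4pt] u&\text{otherwise.}\end{cases} \tag{3}$$

The draft is **marked** if $s(u)<0$, it has no partner, and $\xi\le|s(u)|/w(u)$. The draft with the largest score wins. **Level matching** accepts the winner unless it is marked.

**Theorem 4.1.** *Let $\mathcal O$ be the set of regular points that have $s>0$ and no partner. The scores are i.i.d. uniform on $[0,1]$. Level matching rejects with probability $\delta$, and it accepts token $i$ with probability $p(i)-p^{\rm res}(i)$, where*

$$p^{\rm res}(i)=\frac{q(i)}{|I|}\int_{I\cap\mathcal O}s(u)\,du \tag{4}$$

*if $i$ has class interval $I$, and $p^{\rm res}(i)=p(i)$ if $q(i)=0$. Hence it is lossless and optimal.*

The proof is in Appendix A. The integral in (4) is a difference of suffix minima of $\psi$. For distinct ratios, this is the outer residual that Thomas and Pal derive from a polymatroid.

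## 5 Vocabulary-Independent Sampling via Local Resolution

Finding a partner exactly can take many queries. However, we only need to know which score is largest. Local resolution (Algorithm 1) has three steps.

1. Probe uphill from each draft, on a grid that becomes coarser with distance.
2. Enclose each score in a bracket, and refine until the decision is determined.
3. After a rejection, use the same probes to sample from (4).

**Theorem 5.1 (Local Resolution).** *There is an absolute constant $C$ such that, for all $\mathcal V,p,q$ and $n\ge2$, Algorithm 1 outputs a token with law $p$ and has acceptance rate $\alpha^*$. The number $Q$ of queries made before it accepts or rejects satisfies*

$$\Pr[Q>nk]\le C/k^2\qquad\text{for all }k\ge1.$$

*Including the correction token, it uses in expectation at most $Cn$ queries and at most one sample from $p$.*

The proof, in Appendix E, uses the three lemmas below.

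### 5.1 Uphill Probes

We measure distance by

$$d(x,x')=|\theta(x)-\theta(x')|,\qquad \theta(x)=x^{n/2}.$$

This choice makes our estimates uniform in $n$. Fix a regular $u$. Let $x(t)$, for $0\le t\le T$, be the point at distance $t$ from $u$ in the uphill direction, where $x(T)\in\{0,1\}$. Put

$$g(t)=\psi(x(t))-\psi(u),\qquad W(t)=|w(x(t))-w(u)|.$$

Let $t^*$ be the distance to the partner, with $t^*=\infty$ if there is none. Define $t_0\in(0,T]$ by $w(x(t_0))=\min\{r(u),n\}$. Since $r$ is nondecreasing, $g$ is strictly increasing on $[0,t_0]$, so $t^*>t_0$. If $t_0<T$, then $W(t_0)=|s(u)|$.

At stage $k\ge2$ we use the tolerance $\eta(t)=2t^{3/2}/k^2$.

**Lemma 5.2 (Probe).** *There are numbers $t^-\le\underline t\le t^*\le\bar t\le t^+$ in $[t_0,T]\cup\{\infty\}$, determined by the instance, $u$ and $k$, such that:*

1. *If $\underline t<\infty$, then $g(\underline t)\le\eta(\underline t)$.*
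2. *If $0\le t\le T$ and $t<\bar t$, then $g(t)\ge-\eta(t)$.*
3. *We have $\underline t\le(1+k^{-2})\,t^-$ and $t^+\le(1+k^{-2})\,\bar t$.*
4. *For any $h\in[t_0,T]$, we can compute each of $t^-$ and $t^+$, or show that it exceeds $h$, with $O(k+\log(h/t_0))$ queries.*

The proof is in Appendix B. For $z\in[0,1]$, let $A_z$ be the set of regular $u$ such that $z$ lies in the uphill direction from $u$ and

$$\underline t(u)\le d(u,z)<\bar t(u).$$

From these starting points, the bounds do not tell us whether the partner occurs by $z$. Such points can be common when $\psi$ is nearly flat. The key estimate is that they are rare when weighted by $|s|$.

**Lemma 5.3 (Ambiguity).** *For every $z\in[0,1]$ and $D\in(0,1]$,*

$$\int_{\{u\in A_z:\ d(u,z)\le D\}}|s(u)|\,du\le \frac{84\,D^{3/2}}{k^2}.$$

The proof is in Appendix C.

### 5.2 Score Brackets

Define the **horizon** of a draft by

$$h=\max\{t\le T:\ W(t)\le|s(u)|/\xi\}\ \ge t_0.$$

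By (3), the score is the partner exactly when $t^*\le h$. The draft is marked exactly when $s(u)<0$, $h=T$ and $t^*=\infty$. The score therefore lies in the **bracket**

$$B=\begin{cases}\{u\}&\text{if }h<t^-,\\ x([t^-,t^+])&\text{if }h\ge t^+,\\ x([0,h])&\text{otherwise.}\end{cases} \tag{5}$$

The mark is known unless $s(u)<0$, $h=T$ and $t^-<t^+=\infty$. Stage $k$ **succeeds** if one bracket lies strictly above all the others and the mark of that draft is known.

**Lemma 5.4 (Stopping).** *Stage $k$ fails with probability $O(k^{-2})$.*

The proof is in Appendix D.

### 5.3 The Algorithm and Its Running Time

> **Algorithm 1: Local Resolution**
>
> **Input:** drafts $\omega_1,\dots,\omega_n$, prefix queries, and samples from $p$.
>
> 1. Draw $(u_j,\xi_j)$ for each draft. These stay fixed across stages.
> 2. For $k=2,4,8,\dots$, compute the brackets (5), until a stage succeeds.
> 3. If the winner is unmarked, **return** it.
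> 4. Otherwise, repeat the following trial.
>    - Draw $i\sim p$. If $q(i)=0$, **return** $i$.
>    - Draw a position $u$ for $i$. Continue with probability $\max\{s(u),0\}/r(u)$, and otherwise start a new trial.
>    - Probe from $u$ with $h=T$ for $k=2,4,8,\dots$. As soon as $t^-=\infty$, **return** $i$. As soon as $t^+<\infty$, start a new trial.

Queries can share work through deferred data structuring (Karp et al., 1988). We count real arithmetic, comparisons, powers, roots and uniform random draws as unit operations.

**Corollary 5.5.** *Given $p$ and $q$ as unsorted arrays, Algorithm 1 can be run in $O(V\log n+n\log V)$ expected operations. For fixed $n$, this is $O(V)$.*

The proof is in Appendix E.

## 6 Lower Bounds

For any verifier, define its **loss** as $(\alpha^*-\sum_i a_i)_+$ and its **violation** as $\sum_i(a_i-p(i))_+$. For $n=1$, both can be zero with no queries. This changes at two drafts.

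**Theorem 6.1 (Optimal Tail).** *There is an absolute constant $c>0$ with the following property. For all integers $n\ge2$ and $k\ge1$, and every randomized adaptive verifier, some instance with $V=32k+161$ satisfies*

$$\text{loss}+\text{violation}+\Pr[Q>k]\ \ge\ c/k^2.$$

*This holds even if the verifier knows $q$ and receives the threshold queries at the drafts' ratios for free.*

Thus no exact optimal verifier improves the exponent in Theorem 5.1, and every one needs $\Omega(V)$ queries in the worst case. Conversely, rejecting whenever Algorithm 1 exceeds a budget of $k$ queries gives zero violation and loss $O(n^2/k^2)$. For fixed $n$, the best worst-case loss under a hard budget is therefore $\Theta(k^{-2})$.

**Theorem 6.2 (The Value Is Harder).** *Fix $n\ge2$.*

1. *Computing $\alpha^*$ with success probability $2/3$ requires $\Omega(V)$ expected prefix queries in the worst case.*
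2. *Computing $\alpha^*$ from the arrays $p,q$ by a zero-error randomized algebraic computation tree requires $\Omega(V\log V)$ expected operations in the worst case.*

Both theorems are proved in Appendix F.

## 7 Conclusion

Optimal verification of i.i.d. drafts does not require computing the optimal acceptance rate. A constant number of prefix sums per draft suffices on average, and the remaining dependence on the whole vocabulary appears as an unavoidable $k^{-2}$ tail. Our bounds match for each fixed $n$. We have not shown that the factor $n$ is necessary, and we leave non-i.i.d. drafts open.

## Reproducibility Statement

All results are theoretical and are proved in Appendices A to F. They assume exact real arithmetic. We have not optimized constants or run experiments, and we make no claim about wall-clock speedup.

## Appendix A: Optimality of Level Matching

*Proof of Theorem 4.1.* At the level of a regular point, $\psi$ has finitely many preimages, and its slopes there are nonzero and alternate in sign. Hence $v$ is a locally smooth involution on the points that have a partner. Differentiating $\psi(v(u))=\psi(u)$ gives $|s(v(u))|\,|v'(u)|=|s(u)|$.

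If $u<v$ are partners, then $w(u)<r(u)\le r(v)<w(v)$. The jump probability

$$\pi(u)=\frac{|s(u)|}{|w(v(u))-w(u)|}$$

therefore lies in $(0,1)$ at both partners. It also satisfies $\pi(v(u))\,|v'(u)|=\pi(u)$. Thus the mass jumping into any set equals the mass jumping from it, and $Z$ is uniform.

A draft with score $z$ wins with probability $z^{n-1}$. Summing over the $n$ drafts, the position of an accepted draft has sub-probability density

$$\mathbb E\big[w(Z)\mathbf 1\{\text{unmarked}\}\mid u\big].$$

There are three cases.

- If $u$ has a partner, this is $w(u)+\pi(u)\big(w(v(u))-w(u)\big)=r(u)$.
- If $u$ has no partner and $s(u)<0$, it is $w(u)\big(1-|s(u)|/w(u)\big)=r(u)$.
- If $u\in\mathcal O$, it is $w(u)=r(u)-s(u)$.

Given a position in a class interval $I$, the token is $i$ with probability $q(i)/|I|$. This proves (4).

Rejections arise only in the second case, with density $|s(u)|$. Those points are exactly the regular $u$ for which $\psi>\psi(u)$ on $[0,u)$. Since $\psi(0)=0$, (2) shows that $\psi$ maps them bijectively onto $(-\delta,0)$, up to finitely many levels. The integral of $|s|$ over them is therefore $\delta$. ∎

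## Appendix B: Construction of the Probe

*Proof of Lemma 5.2.* If $t_0=T$, there is no partner, and we set all four numbers to $\infty$. Assume $t_0<T$.

**One interval.** For $I=[x_0,x_1]\subseteq[0,1]$, define the convex function

$$f_I(x)=P(x)-x_0^n-w(x_0)(x-x_0).$$

We have $w'\le4(\theta')^2$, and $\theta$ is convex because $n\ge2$. For $x\in I$, this gives

$$0\le f_I(x)-\psi(x)=\int_{x_0}^x(x-y)\,w'(y)\,dy\le4\int_{x_0}^x\big(\theta(x)-\theta(y)\big)\theta'(y)\,dy\le2\,d(x_0,x_1)^2. \tag{6}$$

A threshold query at $w(x_0)$ returns a minimizer of $P(x)-w(x_0)x$ on $[0,1]$, namely the $q$-mass of the prefix. Clipping this point to $I$ gives a minimizer of $f_I$, and a position query evaluates $f_I$ there.

**Cells.** Cut $[t_0,T]$ at the points

$$t_{l+1}=\min\{T,\ 2t_l,\ t_l+t_l^{3/4}/k\}.$$

On the cell $[t_l,t_{l+1}]$, let $f_l(t)=f_I(x(t))-\psi(u)$, where $I=x([t_l,t_{l+1}])$. By (6),

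$$f_l-\eta(t_l)\le g\le f_l. \tag{7}$$

Let $\underline t$ be the least $t$ such that $f_l(t)\le\eta(t_l)$ for a cell containing $t$. Let $\bar t$ be the least $t$ such that $f_l(t)\le0$ for a cell containing $t$. Each is $\infty$ if there is no such point.

Since $t^*$ is the first positive zero of $g$, (7) gives $\underline t\le t^*\le\bar t$. It also gives items 1 and 2, because $\eta$ is increasing and $g\ge0$ on $[0,t_0]$.

**Rounding.** Scan the cells in order, minimizing $f_l$ on each with two queries. This identifies the cells containing $\underline t$ and $\bar t$. On such a cell, $f_l$ is nonincreasing from $t_l$ to its minimizer, and the cell has length at most $t_l$. Thus $\lceil2\log_2k\rceil$ bisection steps enclose the desired point in a subinterval of length at most $t_l/k^2$. Let $t^-$ be the lower end of the subinterval for $\underline t$, and let $t^+$ be the upper end of the one for $\bar t$. Infinite values are left unchanged. This proves item 3.

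**Cost.** For item 4, we scan only the cells with $t_l\le h$. Apart from the last cell, those with $t_l\le k^{-4}$ have $t_{l+1}=2t_l$, so there are at most $1+\log_2(h/t_0)$ of them. Every other cell except the last satisfies

$$t_{l+1}^{1/4}-t_l^{1/4}\ \ge\ \tfrac14(2t_l)^{-3/4}\cdot\frac{t_l^{3/4}}k\ \ge\ \frac1{7k}.$$

Since $T\le1$, there are at most $7k$ of these. ∎

## Appendix C: The Ambiguity Bound

*Proof of Lemma 5.3.* Consider the points $u\in A_z$ with $u<z$ and $d(u,z)\le D$. They satisfy $s(u)>0$ and $0<\underline t(u)\le D$.

Fix $\ell=2^{-m}D$ with $m\ge1$. Cover the range of these points by $D/\ell$ intervals of $d$-length at most $\ell$. Let $E$ be the set of those points in one such interval for which $\ell<\underline t(u)\le2\ell$. We claim that

$$\int_E s\le3\eta(2\ell). \tag{8}$$

Take $u<u'$ in $E$. Since $u'<z$, we have $d(u,u')<\bar t(u)$. Item 2 of Lemma 5.2 and the monotonicity of $\eta(t)/t$ give

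$$\psi(u')-\psi(u)\ge-\eta\big(d(u,u')\big)\ge-\kappa\,d(u,u'),\qquad\kappa=\eta(\ell)/\ell.$$

Hence $F=\psi+\kappa\theta$ is nondecreasing on $E$.

Next, let $y$ be the point at distance $\underline t(u)$ to the right of $u$. Then $u'<y\le z$ and $d(u',y)\le2\ell$. Also $d(u',y)\le d(u',z)<\bar t(u')$. Applying item 2 at $u'$ and item 1 at $u$ gives

$$\psi(u')-\eta(2\ell)\le\psi(y)\le\psi(u)+\eta(2\ell).$$

Therefore $F(E)$ has diameter at most $2\eta(2\ell)+\kappa\ell\le3\eta(2\ell)$.

A nondecreasing function on $E$ takes only countably many values more than once. Moreover, $F$ is piecewise $C^1$, and $F'\ge s>0$ on $E$. By change of variables,

$$\int_Es\le\int_EF'=\int\#\{u\in E:F(u)=\zeta\}\,d\zeta\le3\eta(2\ell).$$

This proves (8).

Since $3\eta(2\ell)\le17\ell^{3/2}/k^2$, summing over the intervals and over $m$ gives at most

$$\frac{17D^{3/2}}{k^2}\sum_{m\ge1}2^{-m/2}\le\frac{42D^{3/2}}{k^2}.$$

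For the points $u>z$, reverse left and right and use $F=\psi-\kappa\theta$. This gives the same bound. ∎

## Appendix D: The Stopping Probability

We first compare $W$ with distance. We have $w=n\theta^\beta$, where $\beta=2(n-1)/n\in[1,2)$. For $0\le a\le b$,

$$b^{\beta-1}(b-a)\le b^\beta-a^\beta\le2b^{\beta-1}(b-a).$$

Put $\gamma(t)=n\max\{\theta(u),\theta(x(t))\}^{\beta-1}$. This function is nondecreasing and at most $n$. It satisfies $\gamma(t)\,t\le W(t)\le2\gamma(t)\,t$ and $W'(t)\le2\gamma(t)$. Consequently,

$$\frac{W'(t)}{W(t)}\le\frac2t,\qquad W(t)\le2nt,\qquad\frac h{t_0}\le\frac2\xi. \tag{9}$$

The last bound is trivial if $t_0=T$. Otherwise, it follows from $h/t_0\le2W(h)/W(t_0)$ and $W(t_0)=|s(u)|$.

*Proof of Lemma 5.4.* For an interval $B$, write $\|B\|$ for the length of $w(B)$.

**Step 1: the failure probability is at most $3\,\mathbb E\|B\|$.** Let $B_j^+$ be the interval of points whose $w$-value is within $\|B_j\|$ of $w(B_j)$, so that $\|B_j^+\|\le3\|B_j\|$. Let $M_j=\max_{l\ne j}Z_l$. Suppose that the stage fails, and let $i$ be the winner. One of the following holds.

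- Some $B_j$ with $j\ne i$ meets $B_i$, and $\|B_j\|\ge\|B_i\|$. Then $M_j=Z_i\in B_j^+$.
- Some $B_j$ with $j\ne i$ meets $B_i$, and $\|B_j\|<\|B_i\|$. Then $M_i\in[Z_j,Z_i]\subseteq B_i^+$.
- The mark of $i$ is unknown. Then $B_i=[0,u_i]$, which contains $M_i$.

In every case, $M_j\in B_j^+$ for some $j$. By Theorem 4.1, $w(M_j)=nM_j^{n-1}$ is uniform on $[0,n]$. It is independent of $B_j$, which depends only on $(u_j,\xi_j)$. A union bound gives failure probability at most $n\cdot3\,\mathbb E\|B\|/n$.

**Step 2: averaging over $\xi$.** If $t^-=\infty$, then $\|B\|=0$. Otherwise, put $a=W(t^-)\ge|s(u)|$ and $b=W(\min\{t^+,T\})$. The variable $X=|s(u)|/\xi$ has density $|s(u)|/y^2$ on $y\ge|s(u)|$. By (5):

- If $X<a$, then $\|B\|=0$.
- If $a\le X<b$, then $\|B\|=X$.
- If $X\ge b$, then $\|B\|=b-a$ when $t^+<\infty$, and $\|B\|=b$ when $t^+=\infty$.

The condition $t^-<t^+=\infty$ says exactly that $u\in A_0\cup A_1$. Using $1-a/b\le\log(b/a)$, we obtain

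$$\mathbb E\big[\|B\|\mid u\big]\le|s(u)|\Big(2\log\frac ba+\mathbf 1\{u\in A_0\cup A_1\}\Big).$$

By (9) and item 3 of Lemma 5.2,

$$\log\frac ba\le2J(u)+\frac4{k^2},\qquad J(u)=\int_0^T\mathbf 1\{\underline t\le t<\bar t\}\,\frac{dt}t.$$

**Step 3: averaging over $u$.** We have $\int|s|\le\int r+\int w\le2$. Lemma 5.3 with $D=1$ gives $\int_{A_0\cup A_1}|s|\le168/k^2$.

For the remaining term, substitute $z=x(t)$ and use Tonelli's theorem. Then apply Lemma 5.3 on each range $2^{-m-1}<d(u,z)\le2^{-m}$:

$$\int_0^1|s(u)|\,J(u)\,du=\int_0^1\int_{A_z}\frac{|s(u)|}{d(u,z)}\,du\,d\theta(z)\le\sum_{m\ge0}2^{m+1}\cdot\frac{84\cdot2^{-3m/2}}{k^2}=O(k^{-2}).$$

Hence $\mathbb E\|B\|=O(k^{-2})$, and Step 1 completes the proof. ∎

## Appendix E: Query and Time Bounds

*Proof of Theorem 5.1.* **The decision.** Let $K$ be the first successful stage. Lemma 5.4 gives $\Pr[K>k]=O(k^{-2})$, so $K$ is finite almost surely. The algorithm then makes the same decision as level matching.

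Put $L_j=\log_2(2/\xi_j)$. By Lemma 5.2 and (9), stage $k$ spends $O(k+L_j)$ queries on draft $j$. There are $\log_2K$ stages, and $L_j\log_2K\le L_j^2+2K$. Including the $n$ initial queries,

$$\frac Qn=O\Big(K+\frac1n\sum_jL_j^2\Big).$$

The average on the right has second moment at most $\mathbb EL_1^4=O(1)$. Markov's inequality and the bound on $K$ give $\Pr[Q>nk]=O(k^{-2})$. Hence $\mathbb EQ=O(n)$.

**The correction token.** In one trial, the sampled position has sub-probability density $r$. It reaches the probe with density $\max\{s,0\}$. The probe at stage $k$ is inconclusive exactly when $u\in A_1$, which has probability at most $84/k^2$ by Lemma 5.3.

The trial therefore ends almost surely, and a probed token is returned exactly when $u\in\mathcal O$. Each trial returns token $i$ with probability $p^{\rm res}(i)$, and these probabilities sum to $\delta$. By Theorem 4.1, the final output has law $p$.

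If $t_0=T$, the probes need no queries. Otherwise, they cost $O(K'+L^2)$ as above, where $K'$ is the trial's last stage and $L=\log_2(2/t_0)$. Set $K'=L=0$ for trials that make no such probes. The bound $84/k^2$ gives $\mathbb EK'=O(1)$.

When $t_0<T$, we have $0<s(u)\le n$, and (9) gives $s(u)=W(t_0)\le2nt_0$. Thus

$$\mathbb EL^2\le\sup_{0<\sigma\le n}\sigma\log_2^2(4n/\sigma)=O(n).$$

A trial therefore costs $O(n)$ queries in expectation.

If $\delta=0$, no trial is run. Otherwise, the trials start with probability $\delta$ and then number $1/\delta$ in expectation. The expected number of trials is at most one, and Wald's identity completes the proof. ∎

*Proof of Corollary 5.5.* Use a binary tree that splits the tokens at their median ratio, with ties broken by index, and stores the $p$-mass and $q$-mass of each node. Split a node only when it is first visited, using linear-time selection. Each query follows at most two root-to-leaf paths.

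With $Q'$ queries in total, at most $\min\{2^m,2Q'\}$ nodes are split at depth $m$, each at cost $O(V/2^m)$. The total cost is $O(V\log(2Q')+Q'\log V)$. Now apply Jensen's inequality with $\mathbb EQ'=O(n)$.

The remaining work is $O(1)$ per query, $O(n)$ per stage, and $O(V)$ per sample from $p$. Its expectation is $O(n+V)$. ∎

## Appendix F: Proofs of the Lower Bounds

### F.1 Instances with Hidden Dips

Fix $N\ge1$, and put

$$x_0=1-\frac1{2n},\qquad\Delta=\frac1{4nN},\qquad\varepsilon=\frac1{200N^2}.$$

One token occupies $[0,x_0]$. Divide $[x_0,1]$ into $N$ blocks, each consisting of two tokens of length $\Delta$. These lengths define $q$ on $V=2N+1$ tokens.

For $b\in\{0,1\}^N$, define $P_b$ as follows.

- It agrees with $x^n$ at $0$ and at all block endpoints, and it is linear on $[0,x_0]$.
- If $b_j=0$, it is linear on block $j$.
- If $b_j=1$, it equals $x^n-\varepsilon$ at the midpoint of block $j$, and it is linear on each half.

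The increments of $P_b$ define $p_b$.

On $[x_0,1]$, we have $w'\ge n(n-1)/2\ge n^2/4$. Consider a block $[y,y+2\Delta]$ with $b_j=1$. Its left slope is at least

$$w(y)+\frac{n^2\Delta}8-\frac\varepsilon\Delta>w(y),$$

because $n^2\Delta^2/8=1/(128N^2)>\varepsilon$. In the same way, its right slope is below $w(y+2\Delta)$. The left slope is the smaller of the two.

For either value of $b_j$, the ratios in the block therefore lie in $(w(y),w(y+2\Delta))$. The first token has ratio $x_0^{n-1}<w(x_0)$. Hence $P_b$ is increasing and convex, and it is the function $P$ of the instance $(p_b,q)$. We use two consequences.

1. By (2), $\delta(b)=\varepsilon\,\mathbf 1\{b\ne0\}$.
2. The answer to any query depends on at most one bit of $b$. The total masses of each block are fixed, and the blocks have disjoint ranges of ratios.

### F.2 Proof of Theorem 6.1

Take $m=k+10$, $\ell=k+m$ and $N=8\ell$, so that $V=32k+161$. The number $G$ of drafts that fall in the blocks is $\mathrm{Bin}(n,1/(2n))$, regardless of $b$. Since $m\ge11$ and $N\le16m$,

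$$\Pr[G>m]\le\frac{2^{-(m+1)}}{(m+1)!}\le\frac1{2^{12}\cdot10!\cdot m^2}\le\frac\varepsilon{100}.$$

Let $\rho_0$ be the maximum over $b$ of $\text{loss}+\text{violation}+\Pr[Q>k]$, and put $\rho=\rho_0+\varepsilon/100$.

Modify the verifier so that it rejects if $G>m$, or if it is about to make query $k+1$. Let $R(b)$ be its new rejection probability. Then $R(b)\le\delta(b)+\rho$.

The modification does not increase the violation. A tuple contained in a set $H$ is either rejected or has a token of $H$ accepted, so $q(H)^n\le R(b)+p_b(H)+\rho$. Together with (1), this gives

$$|R(b)-\delta(b)|\le\rho\qquad\text{for all }b. \tag{10}$$

Fix the drafts and the verifier's randomness. The modified verifier is then a decision tree that reads at most $m$ bits for the drafts and at most $k$ bits for its queries. Pad it so that it always reads exactly $\ell$ distinct bits.

Now let the bits be i.i.d. Bernoulli$(\lambda)$. Summing over the rejecting leaves, and averaging over the drafts and the randomness, gives

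$$\mathbb E_\lambda R=\sum_{j=0}^{\ell}c_j\,\lambda^j(1-\lambda)^{\ell-j},\qquad c_j\ge0.$$

It follows that

$$\Phi(\lambda)=\frac{\mathbb E_\lambda R}{(1-\lambda)^\ell}=\sum_jc_j\Big(\frac\lambda{1-\lambda}\Big)^j$$

is convex on $[0,1)$. We have $1-(1-1/N)^N\ge0.63$ and $(1-4/N)^\ell\ge1/2$. By (10),

$$\Phi(0)\le\rho,\qquad\Phi(1/N)\ge0.63\,\varepsilon-\rho,\qquad\Phi(4/N)\le2(\varepsilon+\rho).$$

Convexity gives $\Phi(1/N)\le\frac34\Phi(0)+\frac14\Phi(4/N)$, and hence $0.13\,\varepsilon\le2.25\,\rho$. Therefore $\rho_0\ge\varepsilon/25$. Since $N\le96k$, this is at least $c/k^2$ for an absolute $c>0$. ∎

### F.3 Proof of Theorem 6.2

For part 1, use the instances of Appendix F.1. Computing $\alpha^*$ determines the OR of $N$ bits, and each query reveals at most one bit. Computing OR with bounded error takes $\Omega(N)$ expected queries.

For part 2, let $q$ be uniform, and put $\nu_i=(i/V)^n-((i-1)/V)^n$. These numbers are strictly increasing and sum to one. By (1), $\alpha^*=1$ exactly when $p(H)\ge\nu_1+\dots+\nu_{|H|}$ for every $H$. By Rado (1952), this holds exactly when $p$ lies in the convex hull of the coordinate permutations of $\nu$.

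The squared Euclidean norm is strictly convex. Hence the probability vectors $p$ with $\alpha^*=1$ and $\|p\|_2^2=\|\nu\|_2^2$ are precisely those $V!$ permutations.

Suppose that a zero-error algorithm computes $\alpha^*$ in at most $M$ expected operations on every input. With $O(V)$ further operations, it recognizes this finite subset of $\mathbb R^V$. By Markov's inequality and averaging, some fixing of its randomness accepts at least $V!/2$ of these points within depth $2M+O(V)$, and accepts no other point.

Ben-Or (1983) proved that an algebraic computation tree accepting a subset of $\mathbb R^V$ with $\chi$ connected components has depth $\Omega(\log\chi)-O(V)$. Applying this to the truncated tree, with $\chi\ge V!/2$, gives $M=\Omega(V\log V)$. ∎
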